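\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
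\newcommand{\bs}{\mathbf{s}}

\title{\textsf{Orbits of relaxed projections onto affine subspaces
of a Hilbert space: Meshulam-type theorems without regularity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
\noindent
By a theorem of Meshulam, relaxed projections onto finitely many affine
subspaces of a Euclidean space generate bounded orbits in every order,
provided the relaxation parameters stay away from $2$. Bauschke and Tung
obtained the same conclusion in Hilbert space for innately regular
collections. Without a hypothesis of this kind, orbits may escape to infinity.

We treat arbitrary finite collections of closed affine subspaces of a Hilbert
space, with deterministic parameters $\lambda_n\in[0,\lambda]$, where
$\lambda<2$. If the subspaces are drawn independently with fixed positive
probabilities, then the distance from the orbit to the deterministic orbit of
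simultaneous projections is sub-Gaussian, uniformly in time. The bound involves
neither angles nor dimensions, and it holds even when both orbits escape to
infinity. If $\sum_n\lambda_n=\infty$, the random orbit is therefore bounded in
probability exactly when a least-squares solution exists. In that case, it
converges almost surely in norm to the nearest such solution if also
$\lambda_n\log n\to0$. For arbitrary orders, we prove that all orbits grow like
$o(\sqrt n)$. Examples show that this rate and the condition
$\lambda_n\log n\to0$ are optimal.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}\label{e:setting}
\boxed{\text{$A_1,\dots,A_m$ are nonempty closed affine subspaces of a real
Hilbert space $X$.}}
\end{equation}
They need not have a common point. For $i\in I:=\{1,\dots,m\}$, let
$L_i:=A_i-A_i$ be the parallel space of $A_i$, and let
$R_{i,t}:=(1-t)\Id+tP_{A_i}$ be its relaxed projector. We also assume that
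\begin{equation}\label{e:lambda}
\boxed{\text{$\lambda\in\left]0,2\right[$ and $(\lambda_n)_{n\in\NN}$ is a
deterministic sequence in $[0,\lambda]$.}}
\end{equation}
A point $x_0\in X$ and a sequence $(i_n)_{n\in\NN}$ in $I$ determine the
\emph{orbit}
\begin{equation}\label{e:orbit}
\boxed{x_{n+1}:=R_{i_n,\lambda_n}x_n.}
\end{equation}

The following result is due to Meshulam \cite{Meshulam} in finite dimensions,
where its hypothesis is automatic and where it goes back to Aharoni, Duchet,
and Wajnryb \cite{ADW}. The Hilbert space version is due to Bauschke and Tung
\cite{BT}.

\begin{fact}[Meshulam; Bauschke--Tung]\label{f:BT}
Assume that $L_1,\dots,L_m$ are innately regular, i.e., that
$\sum_{i\in I'}L_i^\perp$ is closed for every $I'\subseteq I$.
Then every orbit is bounded.
\end{fact}

Versions for polyhedra, perturbations and string averaging appear in
\cite{BT2,RC}. The hypothesis cannot simply be dropped: alternating projections
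between two closed affine subspaces go to infinity if the distance between them
is not attained \cite[Example~4.3 and Corollary~4.6]{BB}. Regularity also enters
the standard estimates for random orders, through the smallest nonzero singular
value \cite{Needell,NT,ZF} or a modulus of strong convexity \cite{MG}.

\emph{Our aim is to find out what remains of Fact~\ref{f:BT} when nothing is
assumed about the relative position of the subspaces.}

Fix probabilities $p_1,\dots,p_m>0$. We call the order \emph{i.i.d.}\ if the
indices $i_n$ are independent and $\PP(i_n=i)=p_i$. The mean of the orbit is
then the orbit of simultaneous projections (Cimmino's method),
\begin{equation}\label{e:cimmino}
\boxed{y_0:=x_0,\qquad y_{n+1}:=\sum_{i\in I}p_iR_{i,\lambda_n}y_n.}
\end{equation}
Put $f:=\sum_{i\in I}p_id_{A_i}^2$, and let $S:=\operatorname{argmin}f$ be the
possibly empty set of \emph{least-squares solutions}.

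Our main result, Theorem~\ref{t:main}, says that in i.i.d.\ order the
fluctuation $x_n-y_n$ is always under control. For $p_i=1/m$, it reads
\begin{equation}\label{e:intro}
(\forall n\in\NN)(\forall t>0)\quad
\PP\Big(\norm{x_n-y_n}^2>t\,\frac{\lambda}{2-\lambda}
\sum_{i\in I}d_{A_i}^2(x_0)\Big)\leq 2e^{-t/100}.
\end{equation}
When $\sum_n\lambda_n=\infty$, we deduce the following for i.i.d.\ orders.
\begin{enumerate}[(i),nosep]
\item The orbit is bounded in probability if and only if $S\neq\varnothing$
(Corollary~\ref{c:criterion}).
\item If $\lambda_n\equiv\lambda$, then $x_n-y_n$ is asymptotically stationary,
even when $\norm{y_n}\to\infty$ (Theorem~\ref{t:stationary}).
\item If $\lambda_n\log n\to0$ and $S\neq\varnothing$, then $x_n\to P_Sx_0$
almost surely (Theorem~\ref{t:vanishing}).
\end{enumerate}
Item (iii) is a random-order counterpart of De Pierro's conjecture on
underrelaxed cyclic projections, which was verified in \cite{CEG} for linear
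systems in Euclidean space and in \cite{BE} for translates of regular
subspaces. For arbitrary orders, we show that $\norm{x_n}=o(\sqrt n)$, uniformly
in the order (Theorem~\ref{t:arbitrary}). No better rate holds, even for a
cyclic order with $S\neq\varnothing$. Thus it is the randomness that replaces
regularity in (i).

Several ingredients come from earlier work. Quadratic Lyapunov functions built
from the inverse of the mean operator are familiar in stochastic least squares
\cite{BM}. The closest source is Berthier, Bach, and Gaillard \cite{BBG}, where
a rank-one version of \eqref{e:mu} below is a hypothesis on the data; for a
finite collection it is automatic. The idea of paying for an exponential moment
with the energy lost in a projection appears in \cite{ALS}. Rakhlin and
Sridharan \cite{RS} derived martingale tail bounds from regret inequalities.
The reduction to constant parameters is taken from \cite{BT}.

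Section~\ref{s:aux} collects the tools, and Section~\ref{s:products} contains
the second-moment estimates. Random orders are treated in
Section~\ref{s:random} and arbitrary orders in Section~\ref{s:arbitrary}.
Section~\ref{s:examples} is devoted to the Kaczmarz method and to sharpness.
For unexplained notation, see \cite{BC}. Convergence in $X$ means norm
convergence, and self-adjoint operators are ordered by their quadratic forms.

\section{Auxiliary results}\label{s:aux}

We abbreviate
\begin{equation}
\boxed{Q_i:=P_{L_i^\perp},\quad T_i:=\Id-\lambda Q_i,\quad a_i:=P_{A_i}0,\quad
\gamma:=\lambda(2-\lambda),\quad \beta:=1/\min_{i\in I}p_i,}
\end{equation}
and $L:=\bigcap_{i\in I}L_i$. Then $a_i\in L_i^\perp$ and
$x-P_{A_i}x=Q_ix-a_i$. Since
$\norm{T_iv}^2=\norm{v}^2-\gamma\norm{Q_iv}^2$, every sequence of the form
$v_{k+1}=T_{\omega_k}v_k$, with $\omega_k\in I$, satisfies
\begin{equation}\label{e:telescope}
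\gamma\sum_{k\geq0}\norm{Q_{\omega_k}v_k}^2\leq\norm{v_0}^2.
\end{equation}

Equip $\bX:=L_1^\perp\times\dots\times L_m^\perp$ with the inner product
$\scal{\br}{\bs}:=\sum_ip_i\scal{r_i}{s_i}$. The operator
$J\colon X\to\bX\colon x\mapsto(Q_ix)_{i\in I}$ has norm at most $1$, and
$J^*\br=\sum_ip_ir_i$. With $\ba:=(a_i)_{i\in I}$, set
\begin{equation}
\boxed{H:=J^*J=\sum_{i\in I}p_iQ_i,\quad K:=JJ^*,\quad
\br_n:=Jy_n-\ba,\quad \be:=-P_{\ker J^*}\ba.}
\end{equation}
We have $\ker H=L$ and $f(x)=\norm{Jx-\ba}^2$. Hence $\inf f=\norm{\be}^2$, and
$x\in S$ if and only if $Jx-\ba=\be$. The next lemma is classical.

\begin{lemma}\label{l:cimmino}
For every $n\in\NN$, we have $\br_{n+1}=(\Id-\lambda_nK)\br_n$ and
\begin{equation}\label{e:descent}
\norm{\br_{n+1}}^2\leq\norm{\br_n}^2-\lambda_n(2-\lambda_n)\norm{J^*\br_n}^2.
\end{equation}
If $\sum_n\lambda_n=\infty$, then $y_n\to P_Sx_0$ when $S\neq\varnothing$, and
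$\norm{y_n}\to\infty$ when $S=\varnothing$.
\end{lemma}
\begin{proof}
The first two claims follow from $y_{n+1}=y_n-\lambda_nJ^*\br_n$ and
$\norm{J}\leq1$. Let $\sum_n\lambda_n=\infty$. For $t\in[0,1]$, we have
$(1-\lambda_kt)^2\leq1-(2-\lambda)\lambda_kt$. So the polynomials
$\pi_n(t):=\prod_{k<n}(1-\lambda_kt)$ converge boundedly on $[0,1]$ to the
indicator function of $\{0\}$. If $\bar x:=P_Sx_0$ exists, then $S=\bar x+L$,
and the spectral theorem gives
$y_n-\bar x=\pi_n(H)(x_0-\bar x)\to P_L(x_0-\bar x)=0$. In any case,
$\br_n=\pi_n(K)\br_0\to\be$, and so $f(y_n)\to\inf f$. Every weak cluster point
of $(y_n)$ thus lies in $S$. If $S=\varnothing$, no subsequence can be bounded.
\end{proof}

\begin{lemma}[thinning]\label{l:thin}
Let $\theta_0,\theta_1,\dots$ be independent $\{0,1\}$-valued random variables
with $\EE\theta_k=\lambda_k/\lambda$. Fix the indices $(i_k)$, and let
$x_n^\theta$, $y_n^\theta$ be generated with $\theta_k\lambda$ in place of
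$\lambda_k$. Then $x_n$ and $y_n$ are the means of $x_n^\theta$ and
$y_n^\theta$ with respect to $\theta$.
\end{lemma}
\begin{proof}
The point $R_{i,t}x$ is affine in each of $t$ and $x$, and $\theta_n$ is
independent of $(x_n^\theta,y_n^\theta)$. Now use induction.
\end{proof}

The remaining three lemmas will turn a second moment into a Gaussian tail.

\begin{lemma}\label{l:scalar}
Let $u_i\in\RR$ and $t_i,\delta_i\geq0$ satisfy $|u_i|\leq\delta_it_i$ for
$i\in I$, and assume that $\beta\sum_ip_i\delta_i^2\leq1$. Put
$\bar u:=\sum_ip_iu_i$. Then
\begin{equation}
\sum_{i\in I}p_i\exp(u_i-t_i^2)\leq\exp(\bar u+\beta\bar u^2).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to bound the sum by $1+\bar u+\beta\bar u^2$. As $\beta p_i\geq1$,
we have $\delta_i\leq1$ and $t_i^2\geq u_i^2$. The function
$\log(1+u)-u+u^2$ has derivative $u(1+2u)/(1+u)$, vanishes at $0$, and is
positive at $-3/5$. Hence $\exp(u-u^2)\leq1+u$ for $u\geq-3/5$. This settles
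the case in which all $u_i\geq-3/5$.

Otherwise $u_l<-3/5$ for some $l$, and then
$\exp(u_l-t_l^2)\leq e^{-24/25}<0.39$. For every $i$, we have
$u_i-t_i^2\leq\delta_i^2/4$, and so
$\exp(u_i-t_i^2)\leq1+(e^{1/4}-1)\delta_i^2\leq1+0.29\,\delta_i^2$ by convexity.
The sum is therefore at most
\[
1-0.61\,p_l+\frac{0.29}{\beta}\leq1-\frac1{4\beta}
\leq1+\bar u+\beta\bar u^2.\qedhere
\]
\end{proof}

The next inequality is an instance of the regret bound for online gradient
ascent \cite{Zinkevich}.

\begin{lemma}\label{l:regret}
Let $\Delta_1,\dots,\Delta_n\in X$, and let $B_1,\dots,B_n\geq0$ be self-adjoint
operators with $\sum_jB_j\leq2\Id$. Define $g_1:=0$ and
$g_{j+1}:=g_j+(\Delta_j-4B_jg_j)/32$. Then
\begin{equation}\label{e:regret}
\frac1{80}\Big\|\sum_{j=1}^n\Delta_j\Big\|^2\leq
\sum_{j=1}^n\big(\scal{g_j}{\Delta_j}-\scal{B_jg_j}{g_j}\big)
+\frac1{32}\sum_{j=1}^n\norm{\Delta_j}^2.
\end{equation}
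\end{lemma}
\begin{proof}
The function $h_j(g):=\scal{g}{\Delta_j}-2\scal{B_jg}{g}$ is concave, with
gradient $w_j:=\Delta_j-4B_jg_j$ at $g_j$. For every $g\in X$, it follows that
\[
h_j(g)-h_j(g_j)\leq\scal{w_j}{g-g_j}
=16\big(\norm{g-g_j}^2-\norm{g-g_{j+1}}^2\big)+\tfrac1{64}\norm{w_j}^2.
\]
Since $B_j^2\leq2B_j$, we have
$\norm{w_j}^2\leq2\norm{\Delta_j}^2+64\scal{B_jg_j}{g_j}$. Summation shows that
the right side of \eqref{e:regret} is at least
$\sum_jh_j(g)-16\norm{g}^2\geq\scal{g}{\sum_j\Delta_j}-20\norm{g}^2$.
Take $g=\frac1{40}\sum_j\Delta_j$.
\end{proof}

\begin{lemma}[energy inequality; see \cite{Garsia}]\label{l:energy}
Let $V_1,\dots,V_n\geq0$ be adapted to a filtration $(\cF_j)$, and assume that
$\EE(V_j+\dots+V_n\mid\cF_j)\leq c$ for all $j$. Then $V:=\sum_jV_j$ satisfies
$\EE V^q\leq q!\,c^q$ for all $q\in\NN$.
\end{lemma}
\begin{proof}
We have $V^q\leq q!\sum_{j_1\leq\dots\leq j_q}V_{j_1}\cdots V_{j_q}$. Sum over
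$j_q$, condition on $\cF_{j_{q-1}}$, and repeat.
\end{proof}

\section{Independent products of relaxed projectors}\label{s:products}

In this section, the order is i.i.d.\ and $\lambda_n\equiv\lambda$. For
$k\leq n$ and $v\in X$, put
\begin{equation}
\boxed{W_{n,k}:=T_{i_{n-1}}\cdots T_{i_k},\qquad
\varphi_n(v):=\EE\norm{W_{n,0}v}^2,\qquad z_n:=x_n-y_n,}
\end{equation}
with $W_{n,n}=\Id$. The quadratic forms $\varphi_n$ decrease with $n$. Let
$\mu\geq0$ be the least constant such that
\begin{equation}\label{e:mu}
(\forall i\in I)\quad Q_i\leq\mu H,
\end{equation}
and set $\alpha:=\lambda\mu/(2-\lambda)$. Because $p_iQ_i\leq H$, we always have
$\mu\leq\beta$. This inequality takes over the role of regularity, which would
require $H$ to be bounded below on $L^\perp$.

\begin{proposition}\label{p:square}
For every $i\in I$ and $v\in L_i^\perp$,
\begin{equation}\label{e:square}
\sum_{n\geq0}\varphi_n(v)\leq\frac{\mu}{\gamma}\norm{v}^2.
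\end{equation}
Consequently, $\varphi_n(v)\to0$ and $W_{n,0}v\to0$ almost surely for every
$v\in L^\perp$.
\end{proposition}
\begin{proof}
Let $\varepsilon>0$, $G:=(H+\varepsilon\Id)^{-1}$, and $Y:=G+\alpha\Id$. By
\eqref{e:mu}, $\norm{Q_lGQ_l}=\norm{G^{1/2}Q_lG^{1/2}}\leq\mu$ for every
$l\in I$. Hence $Q_lYQ_l\leq(\mu+\alpha)Q_l=(2\alpha/\lambda)Q_l$. As $Y$
commutes with $H$,
\[
Y-\sum_{l\in I}p_lT_lYT_l=2\lambda HY-\lambda^2\sum_{l\in I}p_lQ_lYQ_l
\geq2\lambda HY-2\lambda\alpha H=2\lambda HG.
\]
Evaluate these forms at $v_k:=W_{k,0}v$, take expectations, and sum over $k<n$.
Since $v=Q_iv$, we get
\[
2\lambda\sum_{k<n}\EE\scal{HGv_k}{v_k}\leq\scal{Yv}{v}
\leq\frac{2\alpha}{\lambda}\norm{v}^2.
\]
As $\varepsilon\downarrow0$, the operators $HG$ converge strongly to
$P_{L^\perp}$. Since $v_k\in L^\perp$ and $\alpha/\lambda^2=\mu/\gamma$, this
proves \eqref{e:square}. The space $\sum_iL_i^\perp$ is dense in $L^\perp$ and
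$\varphi_n\leq\norm{\cdot}^2$, so $\varphi_n\to0$ pointwise on $L^\perp$. Almost
sure convergence follows because $\norm{W_{n,0}v}$ decreases.
\end{proof}

For $\bs\in\bX$, define
\[
\eta_k(\bs):=-\lambda(s_{i_k}-J^*\bs)\quad\text{and}\quad
\Phi_j(\bs):=\lambda^2\sum_{i\in I}p_i\varphi_j(s_i).
\]
Proposition~\ref{p:square} and the monotonicity of $(\varphi_j)$ give
\begin{equation}\label{e:Phi}
\sum_{j\geq0}\Phi_j(\bs)\leq\alpha\norm{\bs}^2\quad\text{and}\quad
\Phi_j(\bs)\leq\frac{\alpha}{j+1}\norm{\bs}^2.
\end{equation}
Subtracting \eqref{e:cimmino} from \eqref{e:orbit} yields
$z_{n+1}=T_{i_n}z_n+\eta_n(\br_n)$, and therefore
\begin{equation}\label{e:rep}
z_n=\sum_{k=0}^{n-1}W_{n,k+1}\eta_k(\br_k).
\end{equation}
Given $i_{k+1},\dots,i_{n-1}$, the $k$th summand has mean zero, while the later
summands are determined. So the summands are orthogonal in mean square. The same
is true with any deterministic $\bs_k\in\bX$ in place of $\br_k$. Since
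centering does not increase a second moment,
\begin{equation}\label{e:orth}
\EE\Big\|\sum_{k=0}^{n-1}W_{n,k+1}\eta_k(\bs_k)\Big\|^2
=\sum_{k=0}^{n-1}\EE\norm{W_{n,k+1}\eta_k(\bs_k)}^2
\leq\sum_{k=0}^{n-1}\Phi_{n-1-k}(\bs_k).
\end{equation}
Applying the second bound in \eqref{e:Phi} term by term would cost a factor
$\log n$. We avoid this by using that $\br_k=\bM^k\br_0$, where
$\bM:=\Id-\lambda K$ is a self-adjoint contraction.

\begin{proposition}\label{p:variance}
The quadratic forms $\Psi_n(\bs):=\sum_{k=0}^{n-1}\Phi_{n-1-k}(\bM^k\bs)$
satisfy $\Psi_n(\bs)\leq6\alpha\norm{\bs}^2$, and $\Psi_n(\bs)\to0$ if
$\bs\perp\ker K$. In particular, $\EE\norm{z_n}^2\leq6\alpha f(x_0)$.
\end{proposition}
\begin{proof}
For $0\leq k<n$, let $k'\in\{n-1,n\}$ have the parity of $k$. If $k'>k$ and
$|t|\leq1$, then the weighted AM--GM inequality gives
$|t^k-t^{k'}|=|t|^k-|t|^{k'}\leq1-k/k'$. Thus
$\norm{\bM^k-\bM^{k'}}\leq(n-k)/n$ in all cases. By \eqref{e:Phi}, and because
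$k'$ takes at most two values,
\begin{align*}
\sum_{k=0}^{n-1}\Phi_{n-1-k}(\bM^{k'}\bs)&\leq2\alpha\norm{\bs}^2,\\
\sum_{k=0}^{n-1}\Phi_{n-1-k}(\bM^k\bs-\bM^{k'}\bs)
&\leq\alpha\norm{\bs}^2\sum_{k=0}^{n-1}\frac{n-k}{n^2}\leq\alpha\norm{\bs}^2.
\end{align*}
Minkowski's inequality gives
$\Psi_n(\bs)\leq(1+\sqrt2)^2\alpha\norm{\bs}^2\leq6\alpha\norm{\bs}^2$.

If $\norm{\bM^k\bs}$ decays geometrically, then
$\Psi_n(\bs)\leq\alpha\sum_{k=0}^{n-1}\norm{\bM^k\bs}^2/(n-k)\to0$. This applies
to the spectral subspaces of $K$ for the intervals $[\delta,1]$, $\delta>0$.
Their union is dense in $(\ker K)^\perp$, and the uniform bound extends the
convergence to that space. The last claim follows from \eqref{e:rep} and
\eqref{e:orth}.
\end{proof}

\section{Meshulam's theorem in random order}\label{s:random}

In this section the order is i.i.d., and the only other standing assumptions
are \eqref{e:setting} and \eqref{e:lambda}.

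\begin{theorem}[main result]\label{t:main}
Let $\sigma>0$ satisfy
\begin{equation}\label{e:sigma}
\sigma^2\geq\frac{\lambda}{2-\lambda}\cdot\frac{f(x_0)}{\min_{i\in I}p_i}.
\end{equation}
Then, for every $n\in\NN$,
\begin{equation}\label{e:main}
\EE\norm{x_n-y_n}^2\leq6\sigma^2\quad\text{and}\quad
\EE\exp\Big(\frac{\norm{x_n-y_n}^2}{100\,\sigma^2}\Big)\leq2.
\end{equation}
Consequently, $\varlimsup_n\norm{x_n-y_n}/\sqrt{\log n}\leq10\sigma$ almost
surely.
\end{theorem}
\begin{proof}
Take $\theta$ as in Lemma~\ref{l:thin}, independent of the indices. For fixed
$\theta$, the vector $x_n^\theta-y_n^\theta$ has the law of the fluctuation after
$\theta_0+\dots+\theta_{n-1}$ steps with constant parameter $\lambda$. By
Jensen's inequality, it is enough to prove \eqref{e:main} for
$\lambda_n\equiv\lambda$. The first inequality then follows from
Proposition~\ref{p:variance}, since $\mu\leq\beta$.

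For the second one, rescale $x_0$ and the sets so that $\sigma=1$. By
\eqref{e:sigma} and \eqref{e:descent},
\begin{equation}\label{e:normal}
(\forall k\in\NN)\quad\beta\lambda^2\norm{\br_k}^2\leq\gamma\leq1,
\qquad\text{and}\qquad
\beta\lambda^2\sum_{k\geq0}\norm{J^*\br_k}^2\leq1.
\end{equation}
Fix $n$. We read \eqref{e:rep} backwards in time. For $1\leq j\leq n$, write
$k:=n-j$, let $\cF_j$ be generated by $i_k,\dots,i_{n-1}$ (with $\cF_0$
trivial), and put
\[
\Delta_j:=W_{n,k+1}\eta_k(\br_k),\qquad
B_j:=\gamma\,W_{n,k+1}Q_{i_k}W_{n,k+1}^*+\beta\lambda^2\norm{J^*\br_k}^2\Id.
\]
Both are $\cF_j$-measurable. Since $W_{n,k}^*=T_{i_k}W_{n,k+1}^*$, it follows
from \eqref{e:telescope} and \eqref{e:normal} that $\sum_jB_j\leq2\Id$ for every
choice of indices. Lemma~\ref{l:regret} provides $\cF_{j-1}$-measurable vectors
$g_j$ such that
\begin{equation}\label{e:UV}
\frac{\norm{z_n}^2}{80}\leq U+\frac V{32},\quad\text{where}\quad
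U:=\sum_{j=1}^n\big(\scal{g_j}{\Delta_j}-\scal{B_jg_j}{g_j}\big),\quad
V:=\sum_{j=1}^n\norm{\Delta_j}^2.
\end{equation}

\emph{Estimate of $U$.} Condition on $\cF_{j-1}$. This fixes
$v:=W_{n,k+1}^*g_j$, while $i_k$ still has law $(p_i)$. Put
\[
u_i:=-\lambda\scal{v}{r_{k,i}},\qquad t_i:=\sqrt\gamma\,\norm{Q_iv},\qquad
\delta_i:=\lambda\norm{r_{k,i}}/\sqrt\gamma,
\]
where $r_{k,i}\in L_i^\perp$ is the $i$th component of $\br_k$. By
\eqref{e:normal}, these numbers satisfy the hypotheses of Lemma~\ref{l:scalar}.
Moreover, $\bar u=-\lambda\scal{v}{J^*\br_k}$ and $\norm{v}\leq\norm{g_j}$, so
\[
\scal{g_j}{\Delta_j}-\scal{B_jg_j}{g_j}
\leq u_{i_k}-t_{i_k}^2-\bar u-\beta\bar u^2.
\]
By Lemma~\ref{l:scalar}, the exponential of the left side has conditional mean
at most $1$. Successive conditioning gives $\EE e^U\leq1$.

\emph{Estimate of $V$.} By \eqref{e:normal},
\[
\norm{\Delta_j}^2\leq\beta\lambda^2\sum_{i\in I}p_i\norm{r_{k,i}-J^*\br_k}^2
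\leq\beta\lambda^2\norm{\br_k}^2\leq1.
\]
The vectors $\Delta_{j+1},\dots,\Delta_n$ are the images under the contraction
$W_{n,k}$ of the summands of $z_k$ in \eqref{e:rep}. Those summands are
independent of $\cF_j$ and orthogonal in mean square. Hence
\[
\EE\Big(\sum_{l=j}^n\norm{\Delta_l}^2\;\Big|\;\cF_j\Big)
\leq1+\EE\norm{z_k}^2\leq7,
\]
and Lemma~\ref{l:energy} gives $\EE e^{V/8}\leq\sum_{q\geq0}(7/8)^q=8$.

Now \eqref{e:UV} and H\"older's inequality yield
\[
\EE\exp\big(\norm{z_n}^2/100\big)
\leq\big(\EE e^U\big)^{4/5}\big(\EE e^{V/8}\big)^{1/5}\leq8^{1/5}<2.
\]
The last assertion follows from \eqref{e:main}, Markov's inequality, and the
Borel--Cantelli lemma.
\end{proof}

Combining Theorem~\ref{t:main} with Lemma~\ref{l:cimmino} gives an exact
criterion.

\begin{corollary}[boundedness criterion]\label{c:criterion}
Assume that $\sum_n\lambda_n=\infty$, and let $\sigma$ be as in
Theorem~\ref{t:main}.
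\begin{enumerate}[(i),nosep]
\item If $S\neq\varnothing$, then
$\sup_n\EE\exp\big(\norm{x_n}^2/(200\sigma^2)\big)<\infty$.
\item If $S=\varnothing$, then $\norm{x_n}\to\infty$ in probability.
\end{enumerate}
In particular, $(x_n)_{n\in\NN}$ is bounded in probability if and only if
$S\neq\varnothing$.
\end{corollary}

We next describe the fluctuation for large $n$. For this purpose, extend
$(i_n)$ to an i.i.d.\ sequence indexed by $\mathbb Z$.

\begin{theorem}[constant relaxation parameter]\label{t:stationary}
Assume that $\lambda_n\equiv\lambda$. There is a stationary ergodic sequence
$(\zeta_n)$ of centered random vectors, not depending on $x_0$, such that
\begin{equation}\label{e:stationary}
\EE\norm{x_n-y_n-\zeta_n}^2\to0\quad\text{and}\quad
\EE\norm{\zeta_0}^2\leq\frac{\lambda\mu}{2-\lambda}\inf f.
\end{equation}
The Markov chain \eqref{e:orbit} has an invariant probability measure if and
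only if $S\neq\varnothing$. In that case, both $x_n-\zeta_n$ and
$\frac1n\sum_{k=0}^{n-1}x_k$ converge to $P_Sx_0$ almost surely.
\end{theorem}
\begin{proof}
By \eqref{e:Phi} and \eqref{e:orth}, the series
$\zeta_n:=\sum_{k=-\infty}^{n-1}W_{n,k+1}\eta_k(\be)$ converges in mean square,
and $\EE\norm{\zeta_n}^2\leq\alpha\norm{\be}^2=\alpha\inf f$. Its sum is centered
and takes values in a separable subspace of $L^\perp$. It is a fixed measurable
function of the shifted index sequence, so $(\zeta_n)$ is stationary and
ergodic. We have $\br_k-\be=\bM^k(\br_0-\be)$ and $\br_0-\be\perp\ker K$. Thus
\eqref{e:Phi}--\eqref{e:orth} and Proposition~\ref{p:variance} give
\[
\EE\norm{z_n-\zeta_n}^2\leq\Psi_n(\br_0-\be)+\sum_{j\geq n}\Phi_j(\be)\to0.
\]

Let $S\neq\varnothing$ and $\bar x:=P_Sx_0$. Since $J\bar x-\ba=\be$ and
$J^*\be=0$, the sequences $x_n-\bar x$ and $\zeta_n$ both solve
$w_{n+1}=T_{i_n}w_n+\eta_n(\be)$. So the law of $\bar x+\zeta_0$ is invariant,
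and
\[
x_n-\bar x-\zeta_n=W_{n,0}(x_0-\bar x-\zeta_0).
\]
The vector $x_0-\bar x-\zeta_0$ lies in $L^\perp$ and is independent of
$(i_n)_{n\geq0}$. By Proposition~\ref{p:square}, the right side tends to $0$
almost surely. The averages of $(\zeta_n)$ tend to $0$ almost surely by
Birkhoff's theorem for Bochner integrable functions \cite[Section~4.2]{Krengel}.

Conversely, let $x_0'$ have an invariant law and be independent of the indices.
Its orbit satisfies $\norm{x_n}\leq\norm{x_n'}+\norm{x_0-x_0'}$. So $(x_n)$ is
bounded in probability, and $S\neq\varnothing$ by Corollary~\ref{c:criterion}.
\end{proof}

When the parameters tend to zero, so does the fluctuation. The condition
$\lambda_n\log n\to0$ below is known from finite-dimensional stochastic
approximation \cite[Section~4]{Benaim}. It is much weaker than square
summability for decreasing parameters.

\begin{theorem}[vanishing relaxation parameters]\label{t:vanishing}
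Assume that $\sum_n\lambda_n=\infty$.
\begin{enumerate}[(i),nosep]
\item If $\lambda_n\to0$, then $\EE\norm{x_n-y_n}^2\to0$.
\item If $\lambda_n\log n\to0$, then $x_n-y_n\to0$ almost surely. Hence, almost
surely, $x_n\to P_Sx_0$ if $S\neq\varnothing$, and $\norm{x_n}\to\infty$ if
$S=\varnothing$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $f(x_0)>0$. Write $z_n:=x_n-y_n$, and let
$\widetilde W_{n,N}$ be defined like $W_{n,N}$, but with the factors
$\Id-\lambda_kQ_{i_k}$. For $v\in L^\perp$, Lemma~\ref{l:thin}, applied to the
spaces $L_i$, gives
$\EE\norm{\widetilde W_{n,N}v}^2\leq\EE\varphi_{\theta_N+\dots+\theta_{n-1}}(v)$.
This tends to $0$ by Proposition~\ref{p:square}, because $\sum_k\theta_k=\infty$
almost surely. The norms $\norm{\widetilde W_{n,N}v}$ decrease with $n$, and
$z_N$ takes finitely many values, all in $L^\perp$. Therefore, for every $N$,
\begin{equation}\label{e:forget}
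\widetilde W_{n,N}z_N\to0\quad\text{almost surely and in mean square.}
\end{equation}
Let $z_n^N$ be the difference between the orbit restarted from $y_N$ at time $N$
and $y_n$. Then
\begin{equation}\label{e:restart}
z_n=\widetilde W_{n,N}z_N+z_n^N.
\end{equation}
Since $f(y_N)\leq f(x_0)$, Theorem~\ref{t:main} applies to $z_n^N$ with
\[
\sigma_N^2:=\frac{\beta f(x_0)}{2-\lambda}\,\sup_{k\geq N}\lambda_k.
\]

(i): We get $\varlimsup_n\EE\norm{z_n}^2\leq6\sigma_N^2$ for every $N$, and
$\sigma_N\to0$.

(ii): Put $N_j:=2^{2^j}$ and
$Z_j:=\max\{\norm{z_n^{N_j}}:N_j\leq n\leq N_{j+1}\}$. As
$\log N_{j+1}=2\log N_j$, the hypothesis gives
$\varepsilon_j:=\sigma_{N_j}^2\log N_{j+1}\to0$. By \eqref{e:main} and a union
bound, $\PP(Z_j^2>200\varepsilon_j)\leq2/N_{j+1}$. Thus $Z_j\to0$ almost surely.
Furthermore,
$\EE\norm{z_{N_{j+1}}^{N_j}}\leq\sqrt6\,\sigma_{N_j}=O(2^{-j/2})$, so
$\sum_j\norm{z_{N_{j+1}}^{N_j}}<\infty$ almost surely. If $j\leq l$ and
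$N_l\leq n\leq N_{l+1}$, then repeated use of \eqref{e:restart} gives
\[
\norm{z_n}\leq\norm{\widetilde W_{n,N_j}z_{N_j}}
+\sum_{q\geq j}\norm{z_{N_{q+1}}^{N_q}}+Z_l.
\]
Let $n\to\infty$, use \eqref{e:forget}, and then let $j\to\infty$. This shows
that $z_n\to0$ almost surely. Lemma~\ref{l:cimmino} does the rest.
\end{proof}

\section{Growth of orbits in arbitrary order}\label{s:arbitrary}

We return to the setting of Fact~\ref{f:BT}, in which the order is unrestricted.
For unrelaxed projections, the inequality
$\norm{P_{A_i}x}^2\leq\norm{x}^2+\norm{a_i}^2$ shows that
$\norm{x_n}=O(\sqrt n)$. We shall prove that this growth is never attained.

Given a sequence $(\omega_k)$ in $I$, a \emph{trace} is a sequence of the form
$s_k=Q_{\omega_k}v_k$, where $v_0\in X$ and $v_{k+1}=T_{\omega_k}v_k$. The
initial segments $(s_0,\dots,s_{n-1})$ of traces form a linear subspace of
$X^n$. We denote its closure by $D(\omega_0,\dots,\omega_{n-1})$.

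\begin{lemma}\label{l:trace}
Let $(\omega_k)_{k\in\NN}$ be a sequence in $I$, and let $(s_k)_{k\in\NN}$ be a
sequence in $X$ such that
$(s_0,\dots,s_{n-1})\in D(\omega_0,\dots,\omega_{n-1})$ for all $n\geq1$. Then
$\frac1n\sum_{k<n}\norm{s_k}^2\to0$.
\end{lemma}
\begin{proof}
Choose $n_0$ such that every index occurring in $(\omega_k)$ occurs before time
$n_0$, and write $|s|:=\sum_{k<n_0}\norm{s_k}$. First let $s$ be a trace. For
$k<n_0$, we have
$\norm{Q_{\omega_k}v_0}\leq\norm{s_k}+\norm{v_k-v_0}\leq2|s|$. By the choice of
$n_0$, the bound $\norm{Q_{\omega_k}v_0}\leq2|s|$ then holds for all $k$.
Summing the identity
\[
\norm{v_{k+1}-v_0}^2=\norm{v_k-v_0}^2-\gamma\norm{s_k}^2
+2\lambda\scal{Q_{\omega_k}v_0}{s_k}
\]
gives $\gamma\sum_{k<n}\norm{s_k}^2\leq4\lambda|s|\sum_{k<n}\norm{s_k}$. By
Cauchy--Schwarz,
\begin{equation}\label{e:trace}
(\forall n\geq n_0)\quad
\Big(\frac1n\sum_{k<n}\norm{s_k}^2\Big)^{1/2}\leq\frac{4|s|}{2-\lambda}.
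\end{equation}
For each $n\geq n_0$, this extends by continuity to
$D(\omega_0,\dots,\omega_{n-1})$.

Now let $s$ be as in the statement, and let $\delta>0$. Choose a trace $s'$ with
$|s-s'|\leq\delta$. By \eqref{e:telescope}, $\sum_k\norm{s_k'}^2<\infty$.
Applying \eqref{e:trace} to $s-s'$, we obtain
$\varlimsup_n(\frac1n\sum_{k<n}\norm{s_k}^2)^{1/2}\leq4\delta/(2-\lambda)$.
\end{proof}

\begin{theorem}[arbitrary order]\label{t:arbitrary}
Assume \eqref{e:setting} and \eqref{e:lambda}. There is a sequence
$\varepsilon_n\to0$, depending only on $A_1,\dots,A_m$ and $\lambda$, such that
every orbit \eqref{e:orbit} satisfies
\begin{equation}
(\forall n\in\NN)\quad\norm{x_n}\leq\norm{x_0}+\varepsilon_n\sqrt n.
\end{equation}
\end{theorem}
\begin{proof}
Relaxed projectors are nonexpansive, so we may take $x_0=0$. By
Lemma~\ref{l:thin}, $x_n$ is a convex combination of points reached in at most
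$n$ steps with parameter $\lambda$. So we may also take
$\lambda_n\equiv\lambda$. All these orbits lie in the smallest closed linear
subspace that contains every $a_i$ and is invariant under every $Q_i$. We may
thus assume that $X$ is separable. Using an orthonormal basis, we regard $X$ as
a subset of $\RR^\NN$, which carries the product topology.

Suppose that the conclusion fails. Then there is $\varepsilon>0$ such that, for
infinitely many $N$, some orbit has $\norm{x_N}\geq\lambda\varepsilon\sqrt N$.
For such $N$, reverse the order: put $\omega_k^N:=i_{N-1-k}$ for $k<N$, and
$\omega_k^N:=1$ for $k\geq N$. Let $(s_k^N)$ be the trace along $(\omega_k^N)$
with $v_0:=\sqrt N\,x_N/\norm{x_N}$. From
$x_N=\lambda\sum_{k<N}T_{\omega_0^N}\cdots T_{\omega_{k-1}^N}a_{\omega_k^N}$ and
\eqref{e:telescope}, we get
\begin{equation}\label{e:corr}
\frac1N\sum_{k<N}\scal{a_{\omega_k^N}}{s_k^N}
=\frac{\scal{x_N}{v_0}}{\lambda N}\geq\varepsilon
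\quad\text{and}\quad
\frac1N\sum_{k\geq0}\norm{s_k^N}^2\leq\frac1\gamma.
\end{equation}

Let $\tau$ be uniformly distributed on $\{0,\dots,N-1\}$. Consider the random
element $(\omega_{\tau+k}^N,s_{\tau+k}^N)_{k\in\NN}$ of the Polish space
$(I\times\RR^\NN)^\NN$. By \eqref{e:corr},
$\EE\norm{s_{\tau+k}^N}^2\leq1/\gamma$ for every $k$, so these laws are tight.
Along a subsequence, they converge weakly to the law of a process
$(\omega_k,s_k)_{k\in\NN}$. A shift changes the $N$th law by at most $2/N$ in
total variation, so the limit is stationary. The $\ell_2$ norm is lower
semicontinuous on $\RR^\NN$; hence $\EE\norm{s_k}^2\leq1/\gamma$, and
$s_k\in X$ almost surely.

For $w\in I^n$ and $b=(b_0,\dots,b_{n-1})\in X^n$, the expectation of
\[
F_{w,b}:=\mathbf 1_{\{(\omega_0,\dots,\omega_{n-1})=w\}}
\Big|\sum_{k<n}\scal{b_k}{s_k}\Big|
\]
passes to the limit. Indeed, if each $b_k$ has finitely many nonzero
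coordinates, then $F_{w,b}$ is continuous and has uniformly bounded second
moments. In general, replacing $b$ by $b'$ changes each expectation by at most
$\gamma^{-1/2}\sum_k\norm{b_k-b_k'}$.

Taking $n=1$, $w=i$, and $b_0=a_i$, and summing over $i\in I$, we infer from
\eqref{e:corr} that
\begin{equation}\label{e:nonzero}
\EE|\scal{a_{\omega_0}}{s_0}|\geq\varepsilon.
\end{equation}
On the other hand, a shifted trace is a trace along the shifted indices. So
$\EE F_{w,b}=0$ whenever $b\in D(w)^\perp$. Let $w$ range over all finite words
and $b$ over a countable dense subset of $D(w)^\perp$. It follows that
$(\omega_k,s_k)_{k\in\NN}$ almost surely satisfies the hypothesis of
Lemma~\ref{l:trace}. Hence $\frac1n\sum_{k<n}\norm{s_k}^2\to0$ almost surely. By
Birkhoff's theorem, the limit of these averages has mean $\EE\norm{s_0}^2$. So
$s_0=0$ almost surely, which contradicts \eqref{e:nonzero}.
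\end{proof}

\section{An application and limiting examples}\label{s:examples}

\subsection*{The horizon of the randomized Kaczmarz method}

Consider a finite linear system $Cx=b$ with nonzero rows $c_i$. Let $A_i$ be
the corresponding hyperplanes, $p_i=\norm{c_i}^2/\norm{C}_F^2$, and
$\lambda_n\equiv1$. Put $\bar x:=P_Sx_0$. The standard bound on
$\lim_n\EE\norm{x_n-\bar x}^2$ is $\norm{C^\dagger}^2\norm{C\bar x-b}^2$; see
\cite{ZF} and \cite[Theorem~1]{EGW}. Here $H=C^*C/\norm{C}_F^2$, and so
$\mu=\norm{C}_F^2\max_i\ell_i/\norm{c_i}^2$, where
$\ell_i:=\scal{(C^*C)^\dagger c_i}{c_i}\leq1$ are the leverage scores.
Theorem~\ref{t:stationary} gives
\begin{equation}
\lim_n\EE\norm{x_n-\bar x}^2\leq
\Big(\max_{i\in I}\frac{\ell_i}{\norm{c_i}^2}\Big)\norm{C\bar x-b}^2.
\end{equation}
The factor in parentheses never exceeds $\norm{C^\dagger}^2$. For normalized
rows it is at most $1$, however ill-conditioned $C$ may be.

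\subsection*{Sharpness of the estimates}

We begin with the scale $\sigma$ in Theorem~\ref{t:main}, which is correct up to
an absolute factor for all $m\geq2$ and all $\lambda$.

\begin{example}
Let $A_1,\dots,A_m$ be the facet hyperplanes of a regular simplex in
$\RR^{m-1}$ with center $x_0=0$ and inradius $1$. Take $p_i=1/m$,
$\lambda_n\equiv\lambda$, and equality in \eqref{e:sigma}. Then
$\EE\norm{x_n-y_n}^2\to(1-1/m)\sigma^2$.
\end{example}
\begin{proof}
Here $\sum_ia_i=0$, $H=\Id/(m-1)$, $y_n=0$, and $\sigma^2=m\lambda/(2-\lambda)$.
Expanding $\norm{T_ix_n+\lambda a_i}^2$ gives
$\EE\norm{x_{n+1}}^2=\big(1-\gamma/(m-1)\big)\EE\norm{x_n}^2+\lambda^2$.
\end{proof}

The next example shows that Theorem~\ref{t:arbitrary} is optimal, and that the
almost sure rate $\sqrt{\log n}$ in Theorem~\ref{t:main} cannot be replaced by a
fixed rate of smaller order. In particular, a least-squares solution does not
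make the random orbit almost surely bounded.

\begin{example}
Let $\varepsilon_n>0$ tend to $0$. There are three closed affine subspaces of
$\ell_2$ such that, for $p_i=1/3$, $\lambda_n\equiv1$, and $x_0=0$, we have
$0\in S$, $y_n\equiv0$, and:
\begin{enumerate}[(i),nosep]
\item in a cyclic order, $\varlimsup_n\norm{x_n}/(\varepsilon_n\sqrt n)=\infty$;
\item in i.i.d.\ order,
$\varlimsup_n\norm{x_n}/(\varepsilon_n\sqrt{\log n})=\infty$ almost surely.
\end{enumerate}
\end{example}
\begin{proof}
Choose integers $1\leq q_1<q_2<\cdots$ such that $\varepsilon_n\leq1/k^2$ for
$n\geq q_k$, and put $\vartheta_k:=\arcsin(q_k^{-1/2})$. In
$X:=\bigoplus_{k\geq1}\RR^2$, let $a:=((0,1/k))_{k\geq1}$ and
\[
A_1:=a+\bigoplus_k\RR(1,0),\qquad A_2:=-A_1,\qquad
A_3:=\bigoplus_k\RR(\cos\vartheta_k,\sin\vartheta_k).
\]
The function $f$ is even and convex, so $0\in S$ and $y_n\equiv0$. On the $k$th
line of $A_3$, the map $P_{A_3}P_{A_1}$ acts as
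$t\mapsto t\cos^2\vartheta_k+(\sin\vartheta_k)/k$. Therefore
$w_k:=(P_{A_3}P_{A_1})^{q_k}0$ satisfies
\[
\norm{w_k}\geq\frac{1-(1-1/q_k)^{q_k}}{k\sin\vartheta_k}
\geq\frac{\sqrt{q_k}}{2k}.
\]

(i): Use the order $2,1,3,2,1,3,\dots$. As $P_{A_1}P_{A_2}=P_{A_1}$, we have
$x_{3q_k}=w_k$. The quotient at $n=3q_k$ is thus at least $k/(2\sqrt3)$.

(ii): For every $x\in X$, we have
$(P_{A_3}P_{A_1})^{q_k}x-(P_{A_3}P_{A_2})^{q_k}x=2w_k$. So, whatever the past, a
block of $2q_k$ steps ends at a point of norm at least $\norm{w_k}$ with
probability at least $9^{-q_k}$. Put $n_k:=2q_k10^{q_k}$, and split the steps
between the times $n_k$ and $2n_k$ into $10^{q_k}$ such blocks. The probability
that all of them fail is at most $\exp(-(10/9)^{q_k})$, which is summable in
$k$. Also $\log(2n_k)\leq4q_k$. Almost surely, for all large $k$, some
$n\in[n_k,2n_k]$ therefore satisfies
$\norm{x_n}\geq\sqrt{\log n}/(4k)\geq(k/4)\,\varepsilon_n\sqrt{\log n}$.
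\end{proof}

Finally, for nonincreasing parameters, the hypothesis of
Theorem~\ref{t:vanishing}(ii) is necessary already on the real line.

\begin{example}
Let $X=\RR$, $A_1=\{1\}$, $A_2=\{-1\}$, and $p_1=p_2=1/2$, so that $S=\{0\}$.
Assume that the order is i.i.d., that $(\lambda_n)$ is nonincreasing, and that
$\lambda_n\log n\not\to0$. Then, almost surely, $x_n\not\to0$.
\end{example}
\begin{proof}
There is $c>0$ such that $\lambda_n\geq c/\log n$ for infinitely many $n$. For
large $n$ of this kind, $|1-\lambda_k|\leq1-c/\log n$ for all $k\leq n$. Put
$q:=\lfloor\frac12\log_2n\rfloor$. A given block of $q$ indices consists of ones
with probability at least $n^{-1/2}$. Hence such a block occurs between $n/2$
and $n$ with probability tending to $1$, and almost surely this happens for
infinitely many of these $n$. For large $n$, the block multiplies $|x_k-1|$ by
at most $(1-c/\log n)^q\leq e^{-c/2}$. This is incompatible with $|x_k-1|\to1$.
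\end{proof}

\subsection*{Final comments}

\begin{remark}[the role of regularity]
We have $S\neq\varnothing$ if and only if
$\ba\in\operatorname{ran}J+\ker J^*$. This holds for all translates of
$L_1,\dots,L_m$ exactly when $\operatorname{ran}J$ is closed, equivalently, when
$\operatorname{ran}J^*=\sum_{i\in I}L_i^\perp$ is closed. For i.i.d.\ orders
with $\sum_n\lambda_n=\infty$, Corollary~\ref{c:criterion} thus shows that
boundedness in probability for all translates is equivalent to regularity of the
whole collection. In contrast to Fact~\ref{f:BT}, no condition on proper
subcollections appears.
\end{remark}

\begin{remark}[scope]
Section~\ref{s:random} uses that the sets are affine, that the indices are
i.i.d., and that the parameters do not depend on the indices. We make no claim
about general convex sets, Markov orders, or random reshuffling.
Theorem~\ref{t:arbitrary} holds for each individual orbit, so there the indices
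and the parameters may be chosen adaptively.
\end{remark}

\end{document}
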